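# Stationarity and ergodicity of multivariate random coefficient threshold integer-valued autoregressive processes with exponential feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a multivariate threshold integer-valued autoregression with Beta prime coefficients, the modified negative binomial operator, and innovation means that are exponential in the previous counts. Its stationarity was left open by Fan and Wang (2024). An explicit necessary and sufficient condition for stationarity and ergodicity is obtained in every dimension and for every signed feedback matrix, critical cases included. For negative binomial innovations, a null set of dispersion parameters is excepted. The condition shows that inhibition can stabilize arbitrarily strong positive feedback. The logarithmic tail exponent is characterized, and the conditional maximum likelihood estimator is shown to be strongly consistent, although the excited components have no moments.

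## 1. Introduction

Thinning models for time series of counts go back to the INAR(1) process of Al-Osh and Alzaid (1987). Zheng et al. (2007) made its coefficient random. Zhang et al. (2020) introduced the modified negative binomial operator, and Fan and Wang (2024) combined it with Beta prime coefficients to obtain heavy tails. Chen et al. (2022) let the innovation mean depend linearly on past counts, and Yang et al. (2023) studied multivariate threshold models.

In their Section 7, Fan and Wang (2024) joined these features in the MRCTMNBINAR(1) process, whose $j$th innovation has mean $\exp(\zeta_j^TX_{t-1})$. They noted that likelihood theory requires its stationarity and ergodicity, and left these open.

The obstacle is the exponential link, under which positive feedback tends to explode (Zeger and Qaqish 1988). Hall et al. (2016) assume non-positive coefficients for this reason, and Gerhard et al. (2017) found that fitted neural models of this kind are often unstable. The contraction conditions of Debaly and Truquet (2019) concern linear feedback or feedback through $\log(1+X)$. For Hawkes processes, Raad and Löcherbach (2020) showed that inhibition can stabilize, and Costa et al. (2024) classified the univariate rectified model with two lags, apart from boundary cases. Baeumer and Kresin (2026) showed that stationarity of signed rectified Hawkes processes is undecidable. None of these results applies to the present model.

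We show that it has an exact criterion. Whenever component $i$ excites component $j$, the row $\zeta_i$ must be dominated by a combination of the rows of the components that inhibit $j$. The admissible weights are determined by the Mellin transforms of the random coefficients and by the dispersion of the innovations.

The use of Mellin transforms and exponential tilting comes from Kesten (1973) and Kesten et al. (1975). Damek and Mentemeier (2025) study the related question of simultaneous extremes of diagonal recursions. Freezing large coordinates, as we do to prove necessity, is in the spirit of the induced chains of Fayolle et al. (1995).

Section 2 defines the process. Section 3 gives the criterion, its bivariate form and the tail exponent. Section 4 treats estimation and Section 5 concludes. All proofs are in the Appendix.

## 2. Random coefficient threshold INAR(1) processes with exponential feedback

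The process takes values in $\mathbb N_0^K$ and satisfies
$$X_t=(A_t\diamond X_{t-1})\mathbf 1\{R_t\le r\}+(B_t\diamond X_{t-1})\mathbf 1\{R_t>r\}+Z_t, \tag{1}$$
where

(i) $A_t=\operatorname{diag}(\alpha_{j,t})$ and $B_t=\operatorname{diag}(\beta_{j,t})$. Their entries have the Beta prime density $x^{m-1}(1+x)^{-m-l-1}/B(m,l+1)$, with $m=m_{1,j}$ and $m=m_{2,j}$ respectively. Here $l>1$ and $0<m<l$.

(ii) Given $a$, the variable $a\diamond x$ is a sum of $x+1$ independent geometric variables on $\mathbb N_0$ with mean $a$.

(iii) Given the past and $(V_t,W_t)$, the $Z_{j,t}$ are independent Poisson variables with means $V_tW_{j,t}\psi_j(X_{t-1})$, where
$$\psi_j(x)=\exp(\nu_j+\zeta_j^Tx),\qquad \nu_j\in\mathbb R,\quad \zeta_j\in\mathbb R^K.$$
The common factor $V_t>0$ has all positive moments, and $W_{j,t}$ is gamma with mean 1 and shape $\vartheta_j$. Either all $\vartheta_j$ are finite, or all are infinite, which means $W_{j,t}=1$.

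(iv) $r\in\mathbb N_0$ and $R_t=\max_jX_{j,t-1}$. When $K=2$, we also allow $R_t=X_{1,t-1}$.

All driving variables are independent, and their laws do not depend on $t$. We call $\{R_t\le r\}$ and $\{R_t>r\}$ the lower and upper regimes. The matrix $\zeta=(\zeta_{jk})$ has rows $\zeta_j^T$.

**Remark 1.** With $V_t=1$ and $\nu=0$, this is the model of Fan and Wang with conditionally independent negative binomial innovations. With $\vartheta_j=\infty$, the innovations are Poisson if $V_t=1$, and follow their BVNB law if $K=2$ and $V_t$ is gamma.

**Proposition 2.1.** *Let $\delta$ have the density in (i), and put $\rho=(1+z)/(1+x)$. Then*
$$P(\delta\diamond x=z)\asymp(1+z)^{-1}\min(\rho^m,\rho^{-l-1}), \tag{2}$$
*uniformly in $x,z\in\mathbb N_0$ and locally uniformly in $m$.*

Thus (1) is a Markov chain with positive transition probabilities. It has a strictly stationary solution exactly when it is positive recurrent. That solution is then unique in law and ergodic, and its marginal $\pi$ is the total variation limit from every initial state. In this case we call (1) *ergodic*.

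**Proposition 2.2.** *If (1) is ergodic and $\zeta_j$ has a positive entry, then $E_\pi\log^{l+1}(1+X_{j,t})=\infty$.*

Stationarity therefore cannot be established by the usual $L^2$ construction.

## 3. Stationarity and ergodicity

### 3.1. The criterion

Put $\kappa=l+1-\max_{e,k}m_{e,k}>1$. Every coefficient $\delta$ satisfies $E\delta^q<1$ for $0<q<\kappa$. Define
$$\Lambda_k(p)=\log E\beta_{k,t}^p=\log\frac{\Gamma(m_{2,k}+p)\Gamma(l+1-p)}{\Gamma(m_{2,k})\Gamma(l+1)},\qquad -m_{2,k}<p<l+1,$$
and $\Lambda_k(p)=\infty$ otherwise.

Call $(i,j)$ a *link* if $\zeta_{ji}>0$; the case $i=j$ is allowed. Let $N_j=\{s:\zeta_{js}<0\}$ be the set of inhibitors of $j$. For $1\le q<\kappa$, let $D_{ij}(q)$ consist of the vectors $\lambda=(\lambda_s)_{s\in N_j}$ with
$$0\le\lambda_s\le\vartheta_s,\qquad \Lambda_i(q+|\lambda|)+\sum_{s\in N_j}\Lambda_s(-\lambda_s)\le0, \tag{3}$$
where $|\lambda|=\sum_s\lambda_s$. This set is compact and convex, and it contains 0.

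**Condition $(C_q)$.** For every link $(i,j)$ there is $\lambda\in D_{ij}(q)$ such that, coordinatewise,
$$(q+|\lambda|)\,\zeta_i\le\sum_{s\in N_j}\lambda_s\zeta_s. \tag{4}$$

Call $\lambda\in D_{ij}(1)$ *resonant* if every $\lambda_s\in\{0,\vartheta_s\}$ and the last inequality in (3) is an equality. There are no resonant vectors if $\vartheta_s\ge m_{2,s}$ for all $s$, which covers Poisson and BVNB innovations. By strict convexity, there are also none for Lebesgue-almost every $\vartheta$.

**Theorem 3.1.** *Let $K\ge1$ and let $\zeta$ be any real matrix.*

*(a) If $(C_1)$ holds with non-resonant vectors $\lambda$, then (1) is ergodic.*

*(b) If $(C_1)$ fails, then (1) has no strictly stationary solution.*

*In particular, when there are no resonant vectors, (1) is ergodic if and only if $(C_1)$ holds.*

**Remark 2.** The criterion consists of one convex feasibility problem per link. It does not involve $\nu$, $r$, the law of $V_t$ or the lower regime. It is unchanged when $\zeta$ is multiplied by a positive number.

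**Remark 3.** The mechanism is as follows. A count of order $n$ has polynomially small probability and creates populations that are exponentially large in $n$. These decay by thinning. If an exciter overtakes its inhibitors at size $e^{nu}$, it creates a population whose decay takes time of order $e^{nu}$. Condition $(C_1)$ says that this event has probability at most $e^{-nu}$ on the exponential scale.

### 3.2. The bivariate process

For $K=2$, let $\lambda_0$ be the unique positive root of $\Lambda_1(1+\lambda)+\Lambda_2(-\lambda)=0$, and put $\lambda_*=\min(\lambda_0,\vartheta_2)$.

**Corollary 3.1.** *Let $K=2$ and suppose there are no resonant vectors. Then (1) is ergodic exactly in the following cases:*

*(i) $\zeta$ has no positive entry, or its only positive entry is off the diagonal;*

*(ii) after possibly exchanging the two components,*
$$\zeta_{11},\zeta_{21}>0,\qquad \zeta_{12},\zeta_{22}<0,\qquad \det\zeta\ge0,\qquad \frac{\zeta_{11}}{\zeta_{21}}\le\frac{\lambda_*}{1+\lambda_*}.$$

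A similar determinant condition occurs for deterministic supralinear networks (Ahmadian et al. 2013).

As an example, take $l=8$, $(m_{2,1},m_{2,2})=(3.2,4.8)$ and $\vartheta_2\ge1$. Then $E\beta_1^2E\beta_2^{-1}\approx0.57$ and $E\beta_1^3E\beta_2^{-2}\approx1.76$, so $1<\lambda_0<2$. Of the matrices
$$a\begin{pmatrix}1&-1\\2&-1\end{pmatrix},\qquad a\begin{pmatrix}2&-2\\3&-1\end{pmatrix},$$
the first gives an ergodic process for every $a>0$, and the second for no $a>0$.

### 3.3. Tail behaviour

**Theorem 3.2.** *Suppose that (1) is ergodic, and let $q_*=\sup\{q\in[1,\kappa):(C_q)\text{ holds}\}$. Then $E_\pi\log^q(1+\max_jZ_{j,t})$ is finite for $0<q<q_*$ and infinite for $q_*<q<\kappa$.*

## 4. Parameter estimation

By Proposition 2.2, the moment assumptions behind Yule-Walker and least squares estimation fail as soon as there is a link. Likelihood estimation does not need them.

Let $V_t=1$, let $l$ be known, and let $\tau=(m,\nu,\zeta,\vartheta,r)$ range over a compact set $\Theta$ of parameter values with finite $\vartheta_j$. Write $P_\tau$ for the transition probability. The conditional maximum likelihood (CML) estimator is
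$$\hat\tau^{CML}\in\arg\max_{\tau\in\Theta}\sum_{t=1}^n\log P_\tau(X_{t-1},X_t).$$

**Theorem 4.1.** *Suppose that the true value $\tau_0\in\Theta$ gives an ergodic process and has $m_{1,j}\ne m_{2,j}$ for some $j$. Then $\hat\tau^{CML}\to\tau_0$ almost surely. The other points of $\Theta$ need not give ergodic processes.*

## 5. Conclusions

The stationarity region of (1) is described by the inequalities (3) and (4). It contains models with arbitrarily strong self-excitation, and the CML estimator is consistent on it. We have not settled the boundary case in which only resonant vectors satisfy (4), or the threshold variable $X_{1,t-1}$ when $K\ge3$. Also left open are the distinction between null recurrence and transience outside the region, and the limit law of the estimator.

## Appendix

Positive constants $C,c$ may change from line to line. Vectors are multiplied coordinatewise, a scalar is added to every coordinate, $y^p=\prod_ky_k^{p_k}$, and $\|\cdot\|$ is the maximum norm. We write $\delta_t$ for the coefficient vector in force and put $\mu=\max m_{e,k}/l<1$.

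Given a link and $\lambda$, define $p=p(\lambda)$ by $p_i=q+|\lambda|$, $p_s=-\lambda_s$ on $N_j$, and $p_k=0$ elsewhere. With $\Lambda(p)=\sum_k\Lambda_k(p_k)$, the last inequality in (3) is $\Lambda(p)\le0$, and (4) is $p^T\zeta\le0$.

For $M\subset\{1,\dots,K\}$, let $\zeta^M$ be $\zeta$ with the rows in $M$ replaced by zero, and put
$$H^M(x)=\max_j(\zeta^Mx)_j^+,\qquad H=H^\emptyset.$$
Let $X^\emptyset=X$. For $M\ne\emptyset$, let $X^M$ be the process that always uses the upper regime and has $Z_{k,t}=0$ for $k\in M$.

**Proof of Proposition 2.1.** Integrating over $\delta$ gives
$$P(\delta\diamond x=z)=\frac1{B(m,l+1)}\frac{\Gamma(x+l+2)}{\Gamma(x+1)}\frac{\Gamma(z+m)}{\Gamma(z+1)}\frac{\Gamma(x+z+1)}{\Gamma(x+z+l+m+2)}. \tag{5}$$
Now use $\Gamma(n+a)/\Gamma(n+1)\asymp(1+n)^{a-1}$. ∎

Summing (2) yields
$$P\{1+\delta\diamond x\le\rho(1+x)\}\le C\rho^m,\qquad E\Big(\frac{1+\delta\diamond x}{1+x}\Big)^a\le C_a\quad(-m<a<l+1). \tag{6}$$
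From (iii) we also have
$$P\{1+Z_{j,t}\ge c\psi_j(x)\mid X_{t-1}=x\}\ge c. \tag{7}$$

**Proof of Proposition 2.2.** Let $\zeta_{ji}>0$ and let $e_i$ be the $i$th unit vector. By (2), $\pi(ne_i)\ge\pi(0)P(0,ne_i)\ge cn^{-l-2}$. Apply (7) at $ne_i$ and sum over $n$. ∎

The next lemma is used in both parts of Theorem 3.1.

**Lemma A.1.** *Let $\lambda\in D_{ij}(q)$ satisfy (4) for a link of $\zeta^M$. Put $g(y)=\min(y^p,y_i^q)$ and let $0<b<1$. There are $L\ge1$ and $\varrho<1$ such that*
$$E[g(L+X_{t+1}^M)^b\mid X_t^M=x]\le\varrho\,g(L+x)^b+C.$$

*Proof.* **Step 1: innovations.** If $i\in M$, then $g(1+Z)\le1$. Suppose $i\notin M$. A Poisson variable $N$ with mean $w$ satisfies $E(1+N)^a\le C_a(1+w)^a$ for every real $a$. Also, (4) gives $\prod_{k\notin M}\psi_k(x)^{p_k}\le C$. Hence, for $a>0$,
$$E[g(1+Z)^a\mid x,V,W]\le C_a\Big(1+\prod_{k\notin M}(VW_k)^{p_k}\Big)^a. \tag{8}$$
The total power of $V$ is positive and $b\lambda_s<\vartheta_s$, so $Eg(1+Z)^b\le C$ uniformly in $x$.

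**Step 2: thinning.** Put $U_k=(L+\delta_k\diamond x_k)/(L+x_k)$. For fixed $L$ and $0<a<l+1$, the law of large numbers and (6) give $EU_k^a\to E\delta_k^a$ as $x_k\to\infty$.

In the upper regime, if $L\to\infty$ and $x_s/(L+x_s)\to w$, then $U_s\to1-w+w\beta_s$ in probability. By (6), $P(U_s\le\rho)\le C\rho^{m_{2,s}}$ uniformly in $L$ and $x_s$. For $0\le a<m_{2,s}$, convexity and $E\beta_s^{-a}\ge1$ therefore give
$$\limsup_{L\to\infty}\sup_{x_s}EU_s^{-a}\le\max_{0\le w\le1}E(1-w+w\beta_s)^{-a}\le E\beta_s^{-a}.$$

Choose $L$ large, then $L'>r$ large, and put $Y=L+\delta\diamond x$. There are three cases.

- If $x_i\le L'$, then $Eg(Y)^b\le C$.
- If $x_i>L'$ and $g(L+x)=(L+x_i)^q$, bound $g(Y)$ by $Y_i^q$ and use $E\delta_i^{bq}<1$.
- Otherwise some $x_s>x_i>r$, so the regime is upper. Bound $g(Y)$ by $Y^p$ and use independence and $\Lambda(bp)<b\Lambda(p)\le0$.

In all cases $Eg(Y)^b\le\varrho'g(L+x)^b+C$ with $\varrho'<1$.

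**Step 3.** The function $g$ increases in $y_i$ and decreases in the other coordinates. Thus $g(Y+Z)\le(1+\varepsilon)^{p_i}g(Y)$ if $Z_i\le\varepsilon Y_i$, and $g(Y+Z)\le(1+1/\varepsilon)^{p_i}g(1+Z)$ otherwise. Take $\varepsilon$ small. ∎

**Proof of Theorem 3.1(a).** Let $q=1$, $X_0=0$ and $Y_t=1+X_t$. For each link define
$$h(y)=\Big(y_i-c_0\sum_{s\in N_j}y_s\Big)^+.$$
This function is Lipschitz, positively homogeneous and subadditive. For small $c_0>0$,
$$H(x)\le C+C\sum_{\text{links}}h(1+x). \tag{9}$$
Fix a link, a non-resonant $\lambda$ satisfying (4), and the corresponding $g$.

Only one of $\alpha_{i,t},\beta_{i,t}$ is used at each time, so we may couple them monotonically. Then $E(\alpha_{i,t}-\beta_{i,t})^+=(m_{1,i}-m_{2,i})^+/l$. Put $\Pi_{k,n}=\beta_{k+1}\cdots\beta_n$, which is independent of everything up to time $k$.

Fix $a>1$ sufficiently close to 1. Call an array $E_{k,n}$ *negligible* if its $L^a$ norm is at most $Ce^{-c(n-k)}$. For instance, $\|\Pi_{k,n}\|$ is negligible.

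**Step 1: counting noise is negligible.** For $y\ge1$ and $w\ge0$, put $\xi=\max_k|y_k-w_k|/\sqrt{y_k}$. If $h(\Pi y)>0$, then $\Pi_ky_k\le Cg(\Pi y)$ for every $k\in\{i\}\cup N_j$. Moreover $g(\Pi y)\le(\Pi^p+\Pi_i)g(y)$. The Lipschitz property gives
$$h(\Pi y)\le h(\Pi w)+C\{\|\Pi\|(\Pi^p+\Pi_i)\}^{1/2}\,\xi\,g(y)^{1/2}. \tag{10}$$
For $\Pi=\Pi_{k,n}$ we have $E(\Pi^p+\Pi_i)\le2$, while $\|\Pi\|$ decays geometrically in $L^{q_0}$ for any fixed $1<q_0<\kappa$. By Hölder's inequality, the square root of the expression in braces is negligible.

We apply (10) to the pairs
$$(y,w)=(1+\delta_k\diamond X_{k-1},\ \delta_kY_{k-1})\quad\text{and}\quad(y,w)=(1+Z_k,\ V_kW_k\psi(X_{k-1})).$$
In both cases we claim that $\xi g(y)^{1/2}$ is bounded in $L^a$.

A count $N$ with mean $w$ satisfies
$$E\frac{(1+N-w)^2}{1+N}=1-w+w^2E\frac1{1+N}.$$
For Poisson $N$, this is at most 1. Given $\delta$, the variable $\delta\diamond x$ is mixed Poisson with mean $\delta$ times a standard gamma variable of shape $1+x$. For $x\ge1$ this gives $E(1+N)^{-1}\le1/(\delta x)$. The displayed expression is therefore at most $(1+\delta)^2$, a bound that also holds for $x=0$. So the second moment of $\xi$ is bounded, given $X_{k-1}$ for the first pair and given $(X_{k-1},V_k,W_k)$ for the second.

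For the first pair, (6) gives
$$E[g(y)^{a'}\mid X_{k-1}]\le C(1+g(Y_{k-1}))^{a'}$$
for some $a'>1$. In the upper regime, this follows by treating the two monomials in $g$ separately. In the lower regime, (iv) implies that either $Y_{i,k-1}\le r+1$ or all $Y_{s,k-1}\le r+1$ for $s\in N_j$. Then $Y_{i,k-1}\le C(1+g(Y_{k-1}))$, and we use $g(y)\le y_i$.

The conditional Hölder inequality and Lemma A.1 with $b=a/2$ prove the claim for the first pair. For the second, use (8) and $a\lambda_s/2<\vartheta_s$.

**Step 2: decomposition.** Suppose that the regime at time $k$ is lower, and write $Y=Y_{k-1}$. If $Y_i\le r+1$, then $h(\Pi\alpha_kY)\le(r+1)\Pi_i\alpha_{i,k}$. Otherwise the inhibitors are bounded, so $Y_i\le h(Y)+C$ and
$$h(\Pi\alpha_kY)-h(\Pi\beta_kY)\le\Pi_i(\alpha_{i,k}-\beta_{i,k})^+(h(Y)+C)+C\|\Pi\beta_k\|.$$
Now write
$$h(Y_n)=h(\Pi_{0,n}Y_0)+\sum_{k=1}^n\{h(\Pi_{k,n}Y_k)-h(\Pi_{k,n}\beta_kY_{k-1})\}.$$
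Subadditivity, Step 1 and the lower regime bounds give
$$h(Y_n)\le E_n+\sum_{k=1}^nh\big(\Pi_{k,n}V_kW_k\psi(X_{k-1})\big)+\sum_{k=1}^n(\Pi_{k,n})_i(\alpha_{i,k}-\beta_{i,k})^+h(Y_{k-1}), \tag{11}$$
where $(E_n)$ is bounded in $L^a$. The mean weights in the last sum total at most
$$\chi=\frac{(m_{1,i}-m_{2,i})^+}{l-m_{2,i}}<1.$$

**Step 3: the effect of one innovation.** We show that
$$\sum_{t\ge0}Eh(\Pi_{0,t}VW\psi(x))=o(H(x))\qquad\text{as }H(x)\to\infty. \tag{12}$$
The $t$th term is at most $C\mu^te^{H(x)}$. It suffices to bound it also by a sequence $\varepsilon_t\to0$ that does not depend on $x$.

By homogeneity we may omit $V$. Put $y=\Pi_{0,t}W\psi(x)$, so that $h(y)\le y_i\prod_{s:\lambda_s>0}\mathbf 1\{c_0y_s<y_i\}$. Let $S_0=\{s:\lambda_s=\vartheta_s\}$ and $S_1=\{s:0<\lambda_s<\vartheta_s\}$. For $s\in S_0$, integrate out $W_s$ using $P(W_s\le w)\le Cw^{\vartheta_s}$. This gives
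$$Eh(y)\le C\psi(x)^p\,E\Big[\Pi_{0,t}^p\prod_{k\notin S_0}W_k^{p_k}\prod_{s\in S_1}(y_s/y_i)^{\lambda_s}\mathbf 1\{c_0y_s<y_i\}\Big].$$
Here $\psi(x)^p\le C$, the moments of $W$ are finite, and the last product is bounded. If $\Lambda(p)<0$, take $\varepsilon_t=Ce^{t\Lambda(p)}$.

If $\Lambda(p)=0$, non-resonance provides some $s\in S_1$. Tilt the law by the weight $\Pi_{0,t}^p\prod_{k\notin S_0}W_k^{p_k}$, whose mean does not depend on $t$. Under the tilted law $\tilde P$, the variable $\log(\Pi_{0,t})_s$ is a nondegenerate random walk, independent of the other variables. Splitting the range of $\log(y_s/y_i)$ into unit intervals and summing a geometric series yields
$$Eh(y)\le C\sup_z\tilde P\{\log(\Pi_{0,t})_s\in[z,z+1]\}.$$
This tends to zero by the central limit theorem, which proves (12).

**Step 4: positive recurrence.** Fix $\varepsilon>0$ and $u\ge0$. By (12), choose $L$ so that the sum there is at most $\varepsilon H(x)$ when $H(x)>L$.

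In the first sum of (11), the terms with $H(X_{k-1})\le L$ are negligible. In the second, so are the terms obtained by replacing $h$ with $\min(h,u)$. Hence $h(Y_n)\le E_n'+F_n$, where $(E_n')$ is bounded in $L^a$, $F_n\ge0$, and
$$\sum_{n\le N}EF_n\le\sum_{n<N}\{\varepsilon EH(X_n)+\chi E(h(Y_n)-u)^+\}.$$
By induction, all these expectations are finite. Take $u=0$ and $\varepsilon$ small, sum over links, and use (9). This shows that $N^{-1}\sum_{n<N}Eh(Y_n)$ and $N^{-1}\sum_{n<N}EH(X_n)$ are bounded.

Let $d(u)=\limsup_NN^{-1}\sum_{n<N}E(h(Y_n)-u)^+$. Uniform integrability of $(E_n')$ gives $d(\infty)\le C\varepsilon+\chi d(u)$ for all $\varepsilon$ and $u$. Thus $d(\infty)=0$, and by (9),
$$\lim_{u\to\infty}\limsup_N\frac1N\sum_{n<N}E(H(X_n)-u)^+=0. \tag{13}$$

Finally, let $f(x)=\log(1+\sum_kx_k)$. By Jensen's inequality, the drift of $f$ at $x$ is at most $\log(\mu+Ce^{H(x)-f(x)})$. For each $u$, this is at most
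$$\log\frac{1+\mu}2+(H(x)-u)^++C_u\mathbf 1\{\|x\|\le C_u\}.$$
Average over time, use $f\ge0$, and choose $u$ large in (13). The finite set $\{\|x\|\le C_u\}$ then has positive limiting average probability, so the chain is positive recurrent. ∎

**Proof of Theorem 3.1(b).** We work with any $q\in[1,\kappa)$, as this is needed for Theorem 3.2. Put
$$\Phi^M(n)=E_0\max\{H^M(X_t^M)^q:\ t\le n,\ \|X_s^M\|\le e^n\text{ for all }s\le t\}.$$
Call $X^M$ *$q$-tame* if $\limsup n^{-1}\log\Phi^M(n)\le0$. Call it *calm* if, for every $\varepsilon>0$, there is a finite set in which the chain started at 0 stays up to time $n$ with probability at least $e^{-\varepsilon n}$, for all large $n$.

We shall prove that
$$X^M\text{ is }q\text{-tame}\quad\Longrightarrow\quad\zeta^M\text{ satisfies }(C_q). \tag{14}$$
Together with (A1) below, this proves part (b). The main difficulty is that small components could refill the inhibitors while the large ones decay. Calmness rules this out at negligible cost.

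**(A1) A stationary chain is 1-tame.** Under $\pi$, let $\Delta=\log(1+X_{j,1})-\log(1+X_{j,0})$. By (6), $E\Delta^-<\infty$. Truncate both logarithms at a common level and use stationarity and Fatou's lemma. This gives $E\Delta^+\le E\Delta^-$.

By (7), $\varphi(x)=(H(x)-\log(1+\|x\|))^+$ is therefore $\pi$-integrable. Since $P_0(X_t\in\cdot)\le\pi/\pi(0)$, we obtain $\Phi^\emptyset(n)\le(n+1)(1+\pi(\varphi)/\pi(0))$.

**(A2) Two transition estimates.** For $y\in\mathbb R^K$, let
$$Q_n(y)=\{z:\ |\log z_k-ny_k|\le\sqrt n\text{ if }y_k>0,\ \ z_k=0\text{ if }y_k\le0\}.$$
If $H^M(x)\le L$, all innovations vanish with probability at least $c_L$. Then (2) gives
$$P_x\{X_1^M\in Q_n(y)\}\ge c_L\exp\Big\{-(l+1)\sum_k|\log(1+x_k)-ny_k^+|\Big\}. \tag{15}$$

Next let $x\in[0,\infty)^K$, $w=\zeta^Mx$ and $y\le w$. With the convention $\infty\cdot0=0$,
$$P_0\{X_1^M=\lfloor nx\rfloor,\ X_2^M\in Q_n(y)\}\ge\exp\Big\{-n\sum_k\vartheta_k(w_k^+-y_k^+)-o(n)\Big\}. \tag{16}$$
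Indeed, by (2), the first step and the vanishing of all thinnings at the second step have probability at least $n^{-C}$. Restrict $V$ to a compact subset of $(0,\infty)$, and require $W_ke^{n(w_k^+-y_k^+)}\in[1,2]$ for each $k$. This has the stated cost. The Poisson variables then lie in $Q_n(y)$ with probability bounded away from zero.

**(A3) If $\zeta^M$ satisfies $(C_q)$, then $X^M$ is calm.** Let $U_t$ be the sum over links of $g(L+X_t^M)^{1/2}$. A bound on $U_t$ gives a bound on $H^M(X_t^M)$. By Lemma A.1, $E[U_{t+1}\mid X_t^M]\le\varrho U_t+C$.

Choose $u\ge\max(U_0,8C/(1-\varrho))$ and any $N$ with $\varrho^N\le1/8$. Suppose $U_t\le u$. By Markov's inequality, with probability at least $1/2$ we have $U_{t+N}\le u$ and $U_{t+s}\le5Nu$ for all $s\le N$. Thus, with probability at least $2^{-k}$, $H^M$ stays below a constant $L_N$ up to time $kN$.

On this event the innovation means are bounded. Since $\mu<1$, the expectation of $\|X_{kN}^M\|$ restricted to the event is at most $C_N$. With probability at least $2^{-k-1}$, we therefore also have $\|X_{kN}^M\|\le2^{k+1}C_N$. By (15),
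$$P_0(X_{kN+1}^M=0)\ge c_N2^{-(K(l+1)+1)k}.$$
For $N$ and then $k$ large, this exceeds $e^{-\varepsilon(kN+1)/2}$. Finitely many loops already have total probability above this bound. Repeating those loops proves calmness.

**(A4) Following a path.** Call $y\in\mathbb R^K$ *open at level $u>0$* if $\zeta^M$ has a link $(i,j)$ with $y_i=u\ge y_s$ for all $s\in N_j$. Call it *closed* if it is open at no level. For a set $F$ of components, put
$$M[F]=M\cup\{j:\zeta_{jk}\ne0\text{ for some }k\in F\}.$$

**Lemma A.2.** *Let $\Lambda(p)<\infty$, $v_k=\Lambda_k'(p_k)$, $I_k=p_kv_k-\Lambda_k(p_k)$ and $y(t)=y(0)+tv$. Suppose that for $0\le t<\sigma$, the vector $y(t)$ is closed and has a fixed set $F$ of positive coordinates. Suppose also that $M'=M[F]\ne\emptyset$, and that $X^M$ uses the upper regime whenever the components in $F$ are large. Start $X^M$ anywhere in $Q_n(y(0))$. The following hold for large $n$.*

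*(i) Let $X^{M'}$ be calm, $0<\varepsilon<\sigma$ and $\|y'-y(\sigma)\|\le\varepsilon$. With probability at least $\exp\{-n(\sigma\sum_kI_k+C\varepsilon)\}$, the chain reaches $Q_n(y')$ within $n\sigma+1$ steps without exceeding $e^{Cn}$. Here $C$ does not depend on $\varepsilon$.*

*(ii) Let $p=0$. For some $\eta>0$, the expected maximum of $H^M(X_t^M)^q$ over times $t\le\eta n$ before the chain exceeds $e^{Cn}$ is at least $\Phi^{M'}(\eta n)/3-1$.*

*Proof.* For $j\in M'\setminus M$, closedness gives
$$\max_{s\in N_j}y_s(t)>\max\big(\{0\}\cup\{y_k(t):\zeta_{jk}>0\}\big).$$
Choose $\eta\le\varepsilon$ so that, on $[0,\sigma-\varepsilon]$, these gaps and all $y_k(t)$ with $k\in F$ are at least $5\eta$. Suppose that $|\log z_k-ny_k(t)|\le\eta n$ on $F$ and $z_k\le e^{\eta n}$ off $F$. Then
$$(\zeta z)_j\le-e^{\eta n},\qquad j\in M'\setminus M. \tag{17}$$
Rows outside $M'$ do not depend on the coordinates in $F$.

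Couple $X^M$ with $X'=X^{M'}$, started at 0. The two chains share the $V_t$, the innovation variables of the components outside $M'$, and the thinning variables of the components outside $F$. All other variables are independent. For $k\in F$, let $S_k(t)=\sum_{s\le t}\log\beta_{k,s}$ be formed from the coefficients of $X^M$. These walks are independent of $X'$.

Condition on the walks and on all variables driving $X'$. Suppose that, up to some time $N\le n(\sigma-\varepsilon)$,
$$\|X_t'\|\le e^{\eta n},\qquad V_t\le e^{n^2},\qquad |S_k(t)-tv_k|\le n^{2/3}\quad(k\in F). \tag{18}$$
We claim that, with conditional probability $1-o(1)$, for all $t\le N$,
$$X_{k,t}^M=X_{k,t}'\ \ (k\notin F),\qquad |\log X_{k,t}^M-\log X_{k,0}^M-S_k(t)|\le t/n^2\ \ (k\in F).$$

Assume this holds at time $t$. By (17), the next innovations in $M'\setminus M$ vanish except with superexponentially small probability. The other innovations agree with those of $X'$, and so are at most $e^{\eta n}$. For $k\in F$, the squared coefficient of variation of $\beta_k\diamond z_k$ is $(1+1/\beta_k)/(1+z_k)\le2e^{-3\eta n}$. Chebyshev's inequality carries the claim to time $t+1$ with exponentially small error. A union bound proves the claim.

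The condition on $V_t$ in (18) fails with probability $O(ne^{-n^2})$. By exponential tilting and Kolmogorov's inequality, the condition on the walks has probability at least $\exp(-n\sigma\sum_kI_k-o(n))$. Its probability tends to 1 if $p=0$.

For (ii), take $\varepsilon=\sigma/2$ and note that $H^M(X_t^M)\ge H^{M'}(X_t')$ while the coupling holds.

For (i), keep $X'$ in a finite set until $N=\lfloor n(\sigma-\varepsilon)\rfloor$, at cost at most $e^{-\varepsilon n}$. Then $H^M(X_N^M)$ is bounded, and one application of (15) reaches $Q_n(y')$ at cost $e^{-C\varepsilon n}$. ∎

**(A5) A path whose gain exceeds its cost.** Suppose that $\zeta^M$ violates $(C_q)$ at the link $(i,j)$. By the minimax theorem, this is equivalent to the existence of $x\ge0$ such that $w=\zeta^Mx$ satisfies
$$p(\lambda)^Tw>0\qquad\text{for all }\lambda\in D_{ij}(q). \tag{19}$$
Let $\lambda$ minimize the left side, and define $p,v_k,I_k$ accordingly.

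Since $\Lambda_i(q)<0$, Slater's condition holds. Let $T\ge0$ and $d_s\ge0$ be Kuhn–Tucker multipliers for $\Lambda(p)\le0$ and $\lambda_s\le\vartheta_s$. Put $d_k=0$ for all other coordinates, and define
$$y(t)=w-d+tv,\qquad J(t)=\sum_s\vartheta_sd_s+t\sum_kI_k.$$
The Kuhn–Tucker conditions say that $y_s(T)\le y_i(T)$ for $s\in N_j$, with equality if $\lambda_s>0$. They also give $T\Lambda(p)=0$, and $d_s=0$ unless $\lambda_s=\vartheta_s$. Consequently,
$$qy_i(T)=p^Ty(T)=p^Tw+J(T)>J(T).$$

By convexity, the slope of $qy_i-J$ is at most $qv_i-I_i\le\Lambda_i(q)<0$. If $\lambda_s>0$, then $v_s\le\gamma_s:=\Lambda_s'(0)<0$, so $y_s$ decreases to $y_i(T)$. Hence
$$qy_k(t)>J(t)\qquad\text{whenever }p_k\ne0,\ 0\le t\le T. \tag{20}$$
Every coordinate with $p_k=0$ agrees with the typical path $y^0(t)=w+t\gamma$. We distinguish two cases.

*Case 1: $y^0$ is open at some time.* Replace $y$ by $y^0$, so that $p=0$, $d=0$ and $J=0$. Let $T$ be its first opening time, and let $(i,j)$ be a link that opens it.

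*Case 2: $y^0$ is never open.* Replace $T$ by the first opening time of $y$. The opening level $u$ satisfies $qu>J(T)$. Otherwise, by (20), the exciter and all inhibitors of the opening link would have $p_k=0$, and $y^0(T)$ would be open.

These first times exist because every coordinate is either decreasing or positive throughout. In both cases:

- $y(t)$ and $y^0(t)$ are closed for $t<T$, and $y(T)$ is open at a level $u$ with $qu>J(T)$;
- for $t<T$, the sets $F(t)$ and $F^0(t)$ of positive coordinates of $y(t)$ and $y^0(t)$ satisfy $F(t)=F^0(t)\cup\{i\}$;
- for $t<T$, some $s\in N_j$ has $y_s(t)>y_i(t)>0$, so $j\in M[F^0(t)]\setminus M$.

**(A6) Proof of (14).** We use downward induction on $M$. If $M$ contains every component, there are no links. Assume (14) for all strict supersets of $M$. Suppose that $X^M$ is $q$-tame but $(C_q)$ fails, and take the paths of (A5).

Let $y^*$ be obtained from $y(T)$ by lowering every coordinate by $\varepsilon$, except that of the exciter which opens $y(T)$. Then
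$$H^M\ge ce^{nu}\quad\text{on }Q_n(y^*). \tag{21}$$

First let $T>0$. Split $[0,T)$ into finitely many intervals $[t_a,t_{a+1})$ on which $F^0(t)$ is constant. Put $M_a^0=M[F^0(t_a)]$ and $M_a=M[F(t_a)]$.

**Step 1: every $\zeta^{M_a}$ satisfies $(C_q)$.** If $K=2$, then $F(t_a)=\{1,2\}$ and $\zeta^{M_a}=0$, so there is nothing to prove. Let $K\ge3$. One large component then forces the upper regime.

We first treat $M_a^0$, by induction on $a$. If the earlier matrices $\zeta^{M_b^0}$ satisfy $(C_q)$, their chains are calm by (A3). By (16) and Lemma A.2(i), $X^M$ reaches $Q_n(y^0(t_a))$ with probability $e^{-o(n)}$. Lemma A.2(ii) then gives
$$\Phi^M(Cn)\ge e^{-o(n)}\big(\Phi^{M_a^0}(\eta n)/3-1\big).$$
So $X^{M_a^0}$ is $q$-tame. Since $M_a^0\supsetneq M$, the matrix $\zeta^{M_a^0}$ satisfies $(C_q)$.

Now take $z\in Q_n(y(t_a))$ with $n$ large. By (17), $(\zeta z)_k<0$ on $M_a\setminus M$, while $(\zeta z)_k=0$ outside $M_a$. Suppose that (19) held for $\zeta^{M_a}$, some link and some $x'$. Taking $\lambda=0$ shows that the exciter of this link lies outside $M_a$. For large $b$,
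$$\zeta^{M_a^0}(x'+bz)\le\zeta^{M_a}x',$$
with equality outside $M_a$. Only the exciter has a positive exponent in $p(\lambda)$. Hence (19) would also hold for $\zeta^{M_a^0}$, a contradiction.

**Step 2: the contradiction when $T>0$.** All the chains $X^{M_a}$ are calm, by Step 1 and (A3). Each $F(t_a)$ has at least two elements, so the regime is upper under either threshold in (iv).

Enter $Q_n(y(0))$ by (16). Apply Lemma A.2(i) on each interval, ending in $Q_n(y^*)$. By (21),
$$\Phi^M(Cn)\ge\exp\{n(qu-J(T)-C\varepsilon)\}. \tag{22}$$
For small $\varepsilon$, this contradicts tameness.

**Step 3: the case $T=0$.** If the $\vartheta_k$ are finite, (16) leads directly to $Q_n(y^*)$ and gives (22).

If they are infinite, then $y(0)=w$ and $J(0)=0$. Enter $Q_n(w)$ as in (16), and let $4\eta$ be the smallest positive coordinate of $w$. A row of $\zeta^M$ either vanishes on $Q_n(w)$, or has a nonzero coefficient on a Poisson variable with mean at least $ce^{4\eta n}$. The atoms of such a variable are $O(e^{-2\eta n})$.

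Hence, with conditional probability $1-o(1)$, the state reached has either $H^M\ge e^{\eta n}$ or $H^M=0$. In the second case, (15) leads to $Q_n(y^*)$ at cost $e^{-C\varepsilon n}$. Thus $\Phi^M(Cn)\ge\exp\{n(q\min(u,\eta)-C\varepsilon)\}$, again contradicting tameness. This proves (14) and part (b). ∎

**Proof of Corollary 3.1.** The choice $\lambda=0$ works for every link exactly in case (i). Otherwise there is a link $(i,j)$ for which $\zeta_i$ has a positive entry. Condition (4) then requires $N_j=\{s\}$, where $s$ is the other component, and $\zeta_i\le\omega\zeta_s$ with $\omega=\lambda/(1+\lambda)\in(0,1)$. In particular, $\zeta_s$ has a positive entry.

If $s$ also excited some component, we would have $\zeta_s\le\omega'\zeta_i\le\omega\omega'\zeta_s$ with $\omega'<1$, which is impossible. So both entries of column $i$ are positive, and (4) forces both entries of column $s$ to be negative.

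Label $i=1$. The admissible values of $\lambda$ form the interval $[0,\lambda_*]$, and (4) becomes $\zeta_{11}/\zeta_{21}\le\omega\le\zeta_{12}/\zeta_{22}$. This is solvable exactly in case (ii). ∎

**Proof of Theorem 3.2.** By (7) and $E[\|Z_t\|\mid X_{t-1}]\le Ce^{H(X_{t-1})}$, the stated moment is finite exactly when $E_\pi H^q<\infty$.

If $q<q_*$, choose $q'>q$ such that $(C_{q'})$ holds. For the corresponding functions $g$, we have $H(x)^{q'}\le C+C\sum_{\text{links}}g(L+x)$. Lemma A.1 with $b=q/q'$ and Fatou's lemma give $E_\pi H^q<\infty$.

Conversely, let $1\le q<\kappa$ and $E_\pi H^q<\infty$. Then $\Phi^\emptyset(n)\le(n+1)E_\pi H^q/\pi(0)$, so (14) gives $(C_q)$. ∎

**Proof of Theorem 4.1.** We follow the method of Wald (1949).

**Step 1: identifiability.** Suppose $P_\tau=P_{\tau_0}$. Given $x$, the innovations have exponential tails. By (5), the next value of component $j$ therefore has a tail asymptotic to $C(x_j,l)z^{-l-1}/B(m,l+1)$. This is strictly increasing in $m$, so it identifies the value of $m$ in force at every state.

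That determines the parameters of both regimes and, since they differ, also $r$. Dividing generating functions identifies the innovation law at every state, and hence $\vartheta$, $\nu$ and $\zeta$.

**Step 2: an integrable envelope.** The negative binomial probabilities satisfy
$$P(Z=z)\le C\min\{(1+z)^{-1},\ (1+z)^{\vartheta-1}\psi^{-\vartheta}\},$$
uniformly in $\psi$ and over $\Theta$. In a sum of two counts equal to $z$, one is at least $z/2$. With (2), this gives
$$\sup_{\tau\in\Theta}P_\tau(x,z)\le C\prod_j(1+z_j)^{-1}.$$

Under $\tau_0$ and given $x$, let $N$ be the next value of component $j$, with probability mass function $f$. Put $b=\log(1+x_j+\psi_j(x))$. We have $E(1+N)\le Ce^b$. The bound above and (6) give $P(1+N\le\rho e^b)\le C\rho^c$. Hence $E|\log(1+N)-b|\le C$.

The function $f_0(z)=(1+z)^{-1}(1+|\log(1+z)-b|)^{-2}$ has sum bounded uniformly in $b$. Therefore
$$E\log^+\frac1{(1+N)f(N)}\le E\frac{f_0(N)}{f(N)}+2E\log(1+|\log(1+N)-b|)\le C.$$
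Summing over $j$ shows that $\sup_\tau\log^+(P_\tau/P_{\tau_0})(X_0,X_1)$ is integrable under stationarity.

**Step 3: conclusion.** For $\tau\ne\tau_0$, Step 1 and the positivity of $\pi$ give $E_\pi\log(P_\tau/P_{\tau_0})<0$. By continuity, Step 2 and monotone convergence, the supremum of this log ratio over a small neighbourhood of $\tau$ also has negative mean.

Finitely many such neighbourhoods cover the complement in $\Theta$ of any open neighbourhood of $\tau_0$. By the ergodic theorem, the log-likelihood ratio is almost surely eventually negative on all of them. ∎
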